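# Sentinels for Convex Polytopes in Any Dimension: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsets of two objects are sentinel sets if, whenever rigid motions make the objects overlap, a sentinel of one object lies in the interior of the other. Planar polygons without acute angles are known to have finite sentinel sets. For two convex polytopes in $\mathbb R^d$, $d\ge2$, we prove that semialgebraic sentinel sets of dimensions at most $p$ and $q$ exist if and only if either $p+q\ge d-1$, or $p+q=d-2$ and the largest exterior angles at the $p$-faces of the first polytope and at the $q$-faces of the second add up to at most $\pi$. In these cases the sets can be chosen polyhedral, and so that they remain valid when the objects are rescaled independently. It follows that two simple polygons, convex or not, have finite sentinel sets if their smallest angles add up to at least $\pi$, and that no other pair of convex bodies of dimension at least two has finite sentinel sets.

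**Keywords:** Sentinels, packing problems, convex polytopes, normal cones, overlap detection.

## 1 Introduction

Any optimization model for packing must express that two objects do not overlap. This is hardest when the objects can rotate freely, and several devices have been proposed for the purpose. In [5] the relative position of two objects is described by phi-functions. In [1] non-overlapping constraints for polygons and Platonic solids are derived from Farkas' lemma.

In [2] Birgin, Martínez, Mascarenhas and Ronconi introduced sentinels, which reduce overlapping to the membership of marked points in objects. Their main theorem says that a finite family of planar polygons has finite sentinel sets if all internal angles are at least $\pi/2$. They also observed that two acute tips can cross without being detected, and they asked for minimal sentinel sets for three-dimensional objects. In [6] Mascarenhas and Birgin continued the planar study for isometric copies of convex and nonconvex polygons. To our knowledge, the right-angle hypothesis is still the best general existence criterion, and no counterpart of it has been proved in higher dimension.

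Here the existence question is settled for convex polytopes in every dimension. Finite sentinel sets turn out never to exist for convex bodies when $d\ge3$, so the quantities to be determined are the dimensions $p$ and $q$ of the two sets. The range $p+q\ge d-1$ is elementary. It corresponds to the classical practice of testing the edges of one solid against the other [4]. The main work concerns $p+q=d-2$, where we obtain an exact angle criterion, including the case of equality, to which boxes belong.

The result improves the theorem of [2] already in the plane. Only the sum of the smallest angles of two polygons needs to reach $\pi$, and for convex polygons this is necessary. Moreover, the spacing of the sentinels in [2] is dictated by the smallest feature in the whole family, whereas our sets serve for all sizes of the objects at once.

Section 2 contains the definitions. Section 3 states the criterion, describes the construction and draws consequences. Examples are given in Section 4 and final remarks in Section 5. The proofs are gathered in the Appendix.

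## 2 Using Sentinels of Higher Dimension

Throughout, $d\ge2$. A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. A *cell* is the convex hull of a finite set, and a *polytope* is a cell with nonempty interior. The *$p$-skeleton* of a cell is the union of its faces of dimension at most $p$. A *polyhedral set* is a finite union of cells. Polyhedral sets are semialgebraic, and the semialgebraic sets of dimension at most zero are the finite sets.

A *displacement* is an orientation-preserving isometry. Let $P,Q\subset\mathbb R^d$ be compact. We call $S\subset P$ and $T\subset Q$ *sentinel sets* for $P$ and $Q$ if every displacement $D$ satisfies

$$\operatorname{int}P\cap D(\operatorname{int}Q)\ne\emptyset\ \Longrightarrow\ S\cap D(\operatorname{int}Q)\ne\emptyset\ \text{ or }\ D(T)\cap\operatorname{int}P\ne\emptyset. \tag{1}$$

For finite sets this is the definition of [2]. We call the sets *scale-free* if (1) holds for every similarity $D$, of any ratio and either orientation. Sentinel sets for a family consist of one set for each member, with (1) required for each pair of distinct members.

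We write two polytopes as

$$P=\{x\mid f_i(x)\ge0\text{ for all }i\},\qquad Q=\{x\mid g_j(x)\ge0\text{ for all }j\},$$

where $i$ and $j$ range over the facets. The affine functions $f_i$ and $g_j$ have the inner unit normals $n_i$ and $m_j$ as gradients.

The *normal cone* $N_P(F)$ of a nonempty proper face $F$ is generated by the normals $n_i$ of the facets containing $F$. It is orthogonal to $F$ and contains no line. If $\nu$ is in its relative interior, then $F$ is exactly the set of minimizers of $\langle\nu,\cdot\rangle$ on $P$.

**Definition 1** *For $0\le p\le d-2$, the $p$-th exterior angle $\theta_p(P)$ is the largest angle between two nonzero vectors that belong to the normal cone of one and the same $p$-dimensional face of $P$.*

We have $\pi>\theta_0(P)\ge\dots\ge\theta_{d-2}(P)>0$, and $\pi-\theta_{d-2}(P)$ is the smallest dihedral angle of $P$. We denote the smallest internal angle of a simple polygon $P$ by $\alpha(P)$. For a convex polygon, $\theta_0(P)=\pi-\alpha(P)$.

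## 3 Sentinels for Convex Polytopes

The main result is the following.

**Theorem 1** *Let $P$ and $Q$ be convex polytopes in $\mathbb R^d$, $d\ge2$, and let $p,q\ge0$ be integers. The following statements are equivalent.*

1. *$P$ and $Q$ have semialgebraic sentinel sets $S$ and $T$ with $\dim S\le p$ and $\dim T\le q$.*
2. *$P$ and $Q$ have scale-free polyhedral sentinel sets $S$ and $T$ with $\dim S\le p$ and $\dim T\le q$.*
3. *Either $p+q\ge d-1$, or*
$$p+q=d-2\quad\text{and}\quad\theta_p(P)+\theta_q(Q)\le\pi. \tag{2}$$

Clearly the second statement implies the first. The next lemma shows that the first implies the third. Its second case extends the crossing tips of [2, Figure 1].

**Lemma 1** *Suppose that $p+q\le d-3$, or that $p+q=d-2$ and $\theta_p(P)+\theta_q(Q)>\pi$. Then the polytopes $P$ and $Q$ have no semialgebraic sentinel sets of dimensions at most $p$ and $q$.*

Both of our constructions reduce an overlap to a contact and then use a standard count of dimensions.

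**Lemma 2** *If two polytopes meet and have disjoint interiors, then a face $F$ of the first meets a face $G$ of the second with $\dim F+\dim G\le d-1$.*

When $p+q=d-1$, it is enough to shrink the polytopes towards interior points, as is done for the growth distances of [7].

**Lemma 3** *Let $P$ and $Q$ be polytopes, let $p+q=d-1$ and let $o\in\operatorname{int}Q$. Let $S$ be the $p$-skeleton of $P$. Let $T$ consist of $o$ and the segments joining $o$ to the points of the $(q-1)$-skeleton of $Q$. Then $S$ and $T$ are scale-free sentinel sets.*

We now describe the construction under hypothesis (2). Choose $\beta\in(0,1]$ such that each of $P$ and $Q$ contains a ball whose radius is $\beta$ times the diameter of that polytope. Let $h$ be the total number of facets of $P$ and $Q$, and put

$$\gamma=\theta_p(P),\qquad c=\frac{\beta^2\sin\gamma}{8},\qquad \varepsilon_k=(c/4)^{k+1}\quad(k\ge0). \tag{3}$$

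**Definition 2** *A set $B$ of facets of $P$ is scattered if no $p$-dimensional face of $P$ lies in all of them. For such sets we define*

$$\psi_B(x)=\frac1{|B|}\sum_{i\in B}f_i(x),\qquad\text{and we put}\qquad \varphi_P(x)=\min_{B\text{ scattered}}\psi_B(x).$$

*Scattered sets of facets of $Q$ and the function $\varphi_Q$ are defined in the same way, with $q$ in place of $p$.*

The set of all facets is scattered and the empty set is not. The function $\varphi_P$ is $1$-Lipschitz on $\mathbb R^d$, nonnegative on $P$ and positive on $\operatorname{int}P$. It is a local unit of length: the facets with $f_i(x)<\varphi_P(x)$ share a $p$-face, so (2) controls their normals. Overlaps that are thick in this unit are detected by the following sets.

**Lemma 4** *For every $\varepsilon>0$ there is a polyhedral set $S_0\subset P$ of dimension at most $p$ such that $\operatorname{dist}(z,S_0)\le\varepsilon\varphi_P(z)$ for all $z\in P$.*

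For thin overlaps we need an alternative, which is the only place where the angle condition is used. Roughly, either one direction enters both polytopes, or a direction enters $P$ and its opposite enters $Q$.

**Lemma 5** *Assume (2). Let $I$ and $J$ be nonempty sets of facets of $P$ and $Q$, respectively, neither of them scattered. Then at least one of the following holds, where $i$ ranges over $I$ and $j$ over $J$.*

(a) *There is $e$ with $\|e\|\le1$ such that all $\langle n_i,e\rangle$ and $\langle m_j,e\rangle$ are nonnegative, $\max_i\langle n_i,e\rangle\ge c$ and $\max_j\langle m_j,e\rangle\ge c$.*

(b) *There is $u$ with $\|u\|\le1$ such that all $\langle n_i,u\rangle$ and $\langle m_j,-u\rangle$ are positive, $\max_i\langle n_i,u\rangle\ge c$ and $\max_j\langle m_j,-u\rangle\ge c$.*

For $0\le k\le h$, a scattered set $B$ and any set $I$ of facets of $P$, consider the possibly empty cell

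$$R_P(k,B,I)=\{x\in P\mid f_i(x)\ge\varepsilon_k\psi_B(x)\text{ for all }i\notin I\}. \tag{4}$$

**Theorem 2** *Let the polytopes $P$ and $Q$ satisfy (2). Let $S$ be the union of the $p$-skeleta of all the cells (4) and of a set $S_0$ given by Lemma 4 with $\varepsilon=\varepsilon_{h+1}$. Define $T\subset Q$ in the same way, with $q$ in place of $p$. Then $S$ and $T$ are scale-free sentinel sets.*

The sets in Lemma 3 and Theorem 2 are polyhedral, of dimensions at most $p$ and $q$. If $p+q>d-1$, we decrease $p$ and $q$ until Lemma 3 applies. Hence the third statement of Theorem 1 implies the second, and Theorem 1 follows.

To treat nonconvex polygons we follow [2] and pass to convex pieces. The next lemma extends [2, Lemma 1] to arbitrary angles.

**Lemma 6** *Every simple polygon $P$ is a finite union of convex polygons whose internal angles are all at least $\alpha(P)$.*

**Corollary 1** *Simple polygons $P_1,\dots,P_n$ have finite scale-free sentinel sets if*

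$$\alpha(P_i)+\alpha(P_j)\ge\pi\quad\text{for all }i\ne j. \tag{5}$$

*If the polygons are convex, then (5) is necessary for the existence of finite sentinel sets.*

The objects considered in [2, Section 2] are arbitrary convex bodies. For them the question of finite sentinel sets now has a complete answer.

**Corollary 2** *Two convex bodies $P,Q\subset\mathbb R^d$, $d\ge2$, have finite sentinel sets if and only if $d=2$, both are polygons and $\alpha(P)+\alpha(Q)\ge\pi$.*

Finally, consider identical objects. For a polytope $P$, let $\ell(P)$ be the least dimension of a semialgebraic set $S$ such that $S$ and $S$ are sentinel sets for $P$ and $P$. Recall that a polytope is *simple* if each vertex lies in exactly $d$ facets.

**Corollary 3** *Let $P$ be a convex polytope in $\mathbb R^d$, $d\ge2$. If $d$ is odd, then $\ell(P)=(d-1)/2$. If $d$ is even, then $\ell(P)=d/2-1$ when $\theta_{d/2-1}(P)\le\pi/2$, and $\ell(P)=d/2$ otherwise. For a simple polytope of even dimension, the smaller value occurs if and only if no dihedral angle is acute.*

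## 4 Examples

**Triangles.** By Corollary 1, a triangle with smallest angle $\alpha$ and a regular $n$-gon have finite sentinel sets if and only if $n\ge2\pi/\alpha$. Thus one equilateral triangle and any number of regular hexagons have finite sentinel sets, although the theorem of [2] does not apply to them. An equilateral triangle and a regular pentagon have none.

**Boxes.** The normal cones of a rectangular box are orthants, so $\theta_p=\pi/2$ for all $p\le d-2$. Two boxes therefore have polyhedral sentinel sets of dimensions at most $p$ and $q$ if and only if $p+q\ge d-2$. In $\mathbb R^3$, finitely many segments in one box and finitely many points in the other suffice. In $\mathbb R^4$, finitely many segments in each box suffice.

**Other solids.** For polytopes in $\mathbb R^3$, segments in both always suffice and finite sets in both never do. Finitely many segments in $P$ and finitely many points in $Q$ suffice exactly when $\theta_0(Q)$ is at most the smallest dihedral angle of $P$. This fails for two regular tetrahedra, where $\theta_0\ge\theta_1>\pi/2$. It holds with equality for two regular octahedra. Indeed, a vertex normal cone is generated by $(\pm1,\pm1,1)$, so $\theta_0=2\arccos(1/\sqrt3)=\arccos(-1/3)$, which is also the dihedral angle.

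## 5 Conclusions

We determined the possible dimensions of semialgebraic sentinel sets for every pair of convex polytopes in $\mathbb R^d$, $d\ge2$, and the pairs of convex bodies that have finite sentinel sets. The right-angle hypothesis of [2] is the symmetric planar case of inequality (2).

Our sets are optimal in dimension, but we made no attempt to minimize the number of their points or cells. For nonconvex polygons we proved only that (5) is sufficient. An exact criterion for them would have to take into account which corners of one polygon can be reached by the other.

## 6 Appendix: Proofs of Section 3

**Proof of Lemma 1.** Let $S\subset P$ and $T\subset Q$ be semialgebraic, of dimensions at most $p$ and $q$. We use two facts about a nonempty semialgebraic set $X$: its closure has the same dimension, and $\dim(\overline X\setminus X)<\dim X$ [3, Propositions 2.8.2 and 2.8.13]. We also use a consequence of compactness: if $P\cap Q=\{0\}$, then, for any fixed $w$, the sets $P\cap(Q+tw)$ and $(P-tw)\cap Q$ lie in any prescribed neighborhood of $0$ when $t$ is small.

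*First case: $p+q\le d-3$.* Take faces $F$ of $P$ and $G$ of $Q$ of dimensions $p+1$ and $q+1$. Choose $x\in\operatorname{relint}F\setminus\overline S$ and $y\in\operatorname{relint}G\setminus\overline T$, and translate the polytopes so that $x=y=0$.

Fix $\nu\in\operatorname{relint}N_P(F)$ and rotate $Q$ so that $-\nu\in\operatorname{relint}N_Q(G)$. Since $\dim F+\dim G\le d-1$, a further rotation fixing $\nu$ makes the linear spans of $F$ and $G$ meet only at $0$. Then $P\cap Q=F\cap G=\{0\}$.

Take $a\in\operatorname{int}P$, $b\in\operatorname{int}Q$ and $w=a-b$. For $0<t<1$, the point $ta=tb+tw$ is interior to both $P$ and $Q+tw$. For small $t$, the intersection contains no point of $S$ or of $T+tw$. So (1) fails.

*Second case: $p+q=d-2$ and $\theta_p(P)+\theta_q(Q)>\pi$.* By continuity there are a $p$-face $F$ of $P$, a $q$-face $G$ of $Q$, and unit vectors $n,n'\in\operatorname{relint}N_P(F)$ and $m,m'\in\operatorname{relint}N_Q(G)$, such that the angles $\omega=\angle(n,n')$ and $\omega'=\angle(m,m')$ satisfy $\omega+\omega'>\pi$. Both angles lie in $(0,\pi)$. Fix $0<\eta<\omega+\omega'-\pi$, and note that $\eta<\omega$.

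The set $F\cap\overline{S\setminus F}$ is empty or has dimension less than $p$. So there is $x\in\operatorname{relint}F$ near which all points of $S$ lie in $F$. Choose $y\in\operatorname{relint}G$ likewise, and translate so that $x=y=0$.

Let $E$ be the plane spanned by $n$ and $n'$. Let $v(s)$ be its unit vector of polar angle $s$, with $v(0)=n$ and $v(\omega)=n'$. Since $p+q=d-2$, there is an orthogonal map that sends $\{m,m'\}$ to $\{v(\omega-\eta),v(\omega-\eta+\omega')\}$ and sends the span of $G$ to the orthogonal complement of the span of $F$ in $E^\perp$. Composing, if necessary, with the reflection that exchanges $m$ and $m'$, we can take this map to be a rotation. Apply it to $Q$, and write $N=N_P(F)$ and $M=N_Q(G)$. Then

$$v(s)\in\operatorname{relint}N\ \text{ for }0\le s\le\omega,\qquad v(s)\in\operatorname{relint}M\ \text{ for }\omega-\eta\le s\le\omega-\eta+\omega'.$$

The second interval contains $\pi$, and $v(\pi)=-v(0)$. Therefore $P\cap Q=F\cap G=\{0\}$.

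Put $w=v(\omega-\pi/2-\eta/2)$ and let $t>0$. The function $\langle v(\omega-\eta),\cdot\rangle$ vanishes on $F$ and is positive on $Q+tw$. The function $\langle v(\omega),\cdot\rangle$ is nonnegative on $P$ and negative on $G+tw$. So $P\cap(Q+tw)$ misses both $F$ and $G+tw$. For small $t$ it therefore contains no point of $S$ or of $T+tw$.

It remains to show that the interiors meet. Let $C_P$ and $C_Q$ be the tangent cones of $P$ and $Q$ at $0$. Their dual cones are $N$ and $M$. If $\operatorname{int}C_P$ and $w+\operatorname{int}C_Q$ were disjoint, separation would give a unit vector $\nu\in N\cap(-M)$ with $\langle\nu,w\rangle\le0$.

The cone $N\cap(-M)$ is orthogonal to $F$ and $G$, so it lies in $E$, and its unit vectors form an arc containing $v(0)$. As $N$ and $M$ contain no line, this arc contains neither $v(\omega-\pi)$ nor $v(\omega-\eta)$. Thus $\nu=v(s)$ with $\omega-\pi<s<\omega-\eta$. This gives $\langle\nu,w\rangle>0$, a contradiction.

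Hence $a=w+b$ for some $a\in\operatorname{int}C_P$ and $b\in\operatorname{int}C_Q$. For small $t>0$ the point $ta$ is interior to both $P$ and $Q+tw$, and (1) fails. •

**Proof of Lemma 2.** Let $z$ be a vertex of the intersection, and let $F$ and $G$ be the faces that contain $z$ in their relative interiors. A hyperplane separating the polytopes contains $z$, so it contains $F$ and $G$. The direction spaces of $F$ and $G$ meet only at $0$, since otherwise $z$ would be the midpoint of a segment in the intersection. Hence $\dim F+\dim G\le d-1$. •

**Proof of Lemma 3.** The definition of $T$ commutes with similarities, so we may assume that $D$ is the identity and that the interiors of $P$ and $Q$ meet. Fix $a\in\operatorname{int}P$, and put

$$P_s=a+s(P-a),\qquad Q_t=o+t(Q-o).$$

There are $s_0,t_0\in(0,1)$ with $P_{s_0}\cap Q_{t_0}\ne\emptyset$. Suppose that $T\cap\operatorname{int}P=\emptyset$.

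For $s\in[s_0,1)$, let $t\le t_0$ be the least nonnegative number such that $P_s\cap Q_t\ne\emptyset$. Since $P_s\subset\operatorname{int}P$ and $o\in T$, we have $t>0$. By minimality, $P_s$ and $Q_t$ have disjoint interiors. Lemma 2 gives a point $z_s$ in a face $F$ of $P_s$ and a face $G$ of $Q_t$, with $\dim F+\dim G\le p+q$.

The $(q-1)$-skeleton of $Q_t$ is contained in $T$, so $\dim G\ge q$ and $\dim F\le p$. Any limit point of $z_s$ as $s\to1$ therefore belongs to $S\cap Q_{t_0}\subset S\cap\operatorname{int}Q$. •

**Proof of Lemma 4.** Let $B$ be scattered, and let $F$ be the intersection of its facets. Then $F$ is empty or is a face of dimension at most $p-1$. Let $W$ be the convex hull of the vertices of $P$ outside $F$. The function $\psi_B$ vanishes on $F$ and has a positive minimum $\kappa$ on $W$. Take a finite set $W'\subset W$ such that every point of $W$ is within $\varepsilon\kappa$ of $W'$, and define

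$$S_B=\bigcup_{w'\in W'}\operatorname{conv}(F\cup\{w'\}).$$

This is a polyhedral subset of $P$ of dimension at most $p$.

Write $z\in P$ as $(1-t)y+tw$, with $y\in F$, $w\in W$ and $0\le t\le1$. If $F$ is empty, take $t=1$ and omit $y$. Then $\psi_B(z)\ge t\kappa$. Replacing $w$ by a nearest point of $W'$ shows that

$$\operatorname{dist}(z,S_B)\le t\varepsilon\kappa\le\varepsilon\psi_B(z).$$

The union of the sets $S_B$ over all scattered $B$ is the required $S_0$. •

**Proof of Lemma 5.** The facets in $I$ have a common point $x$. Let $o$ be the center of a ball of radius $\beta\operatorname{diam}P$ contained in $P$. The vector $a_I=(o-x)/\operatorname{diam}P$ satisfies

$$\|a_I\|\le1,\qquad\langle n_i,a_I\rangle\ge\beta\quad(i\in I). \tag{6}$$

There is a corresponding vector $a_J$ for $Q$.

Let $\sigma_+$ be the distance from $0$ to the convex hull of the vectors $n_i$ and $m_j$. Let $\sigma_-$ be the distance from $0$ to the convex hull of the vectors $n_i$ and $-m_j$. Put $w_j=m_j$ if $\sigma_+\ge\sigma_-$, and $w_j=-m_j$ otherwise. Write

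$$\sigma=\max\{\sigma_+,\sigma_-\},\qquad\delta=\min\{\sigma_+,\sigma_-\}.$$

It suffices to find $e$ with $\|e\|\le1$ such that

$$\langle n_i,e\rangle\ge\frac\sigma8,\quad\langle w_j,e\rangle\ge\frac\sigma8\ \text{ for all }i,j,\qquad\max_i\langle n_i,e\rangle\ge c,\quad\max_j\langle w_j,e\rangle\ge c. \tag{7}$$

Indeed, if $w_j=m_j$ this gives (a). Otherwise $\sigma>0$, and $u=e$ gives (b).

If $\sigma>0$, let $e_1$ be the unit vector pointing to the point of least norm in the convex hull of the $n_i$ and $w_j$. If $\sigma=0$, let $e_1=0$. In both cases

$$\langle n_i,e_1\rangle\ge\sigma,\qquad\langle w_j,e_1\rangle\ge\sigma\qquad\text{for all }i,j. \tag{8}$$

If $\delta\ge\beta/3$, then $\sigma\ge c$ and $e=e_1$ satisfies (7). So assume that $\delta<\beta/3$.

By the definition of $\delta$, there are $\lambda_i,\mu_j\ge0$ with total sum $1$ such that $n=\sum\lambda_in_i$ and $w=\sum\mu_jw_j$ satisfy $\|n-w\|=\delta$. By (6) and its analogue for $J$,

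$$\|n\|\ge\beta\sum\lambda_i,\qquad\|w\|\ge\beta\sum\mu_j. \tag{9}$$

The two norms add up to at least $\beta$ and differ by less than $\beta/3$, so both are at least $\beta/3$. The unit vectors $\hat n=n/\|n\|$ and $\hat w=w/\|w\|$ then satisfy

$$\|\hat n-\hat w\|\le2\delta/\|n\|\le6\delta/\beta.$$

Let $H$ be the rotation in the plane of $\hat w$ and $\hat n$ that sends $\hat w$ to $\hat n$, or the identity if they coincide. It moves every unit vector by at most $6\delta/\beta$.

Let $N$ be the cone generated by the $n_i$, and let $M$ be the cone generated by the $Hw_j$. Both contain $\hat n$. Since $I$ and $J$ are not scattered, (2) shows that the nonzero vectors of $N$ make an angle of at most $\gamma$ with $\hat n$, and those of $M$ an angle of at most $\pi-\gamma$.

Write $a\in N$ and $b\in M$ as $a=a_1\hat n+a'$ and $b=b_1\hat n+b'$, with $a',b'\perp\hat n$. The angle bounds give

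$$a_1\sin\gamma\ge\|a'\|\cos\gamma,\qquad b_1\sin\gamma\ge-\|b'\|\cos\gamma.$$

Adding them, and using $\big|\|a'\|-\|b'\|\big|\le\|a'+b'\|$, we obtain

$$(1+a_1+b_1)\sin\gamma+\|a'+b'\|\,|\cos\gamma|\ge\sin\gamma.$$

By the Cauchy–Schwarz inequality, $\|\hat n+a+b\|\ge\sin\gamma$.

Let $v$ be the point of least norm in the closed convex set $\hat n+N+M$, and put $e_0=v/\|v\|$. Every point $z$ of this set satisfies $\langle z,e_0\rangle\ge\|v\|\ge\sin\gamma$. Hence $\langle\hat n,e_0\rangle\ge\sin\gamma$, and $\langle\cdot,e_0\rangle$ is nonnegative on $N$ and on $M$. Since $n=\|n\|\hat n$ and $Hw=\|w\|\hat n$, (9) yields

$$\max_i\langle n_i,e_0\rangle\ge\beta\sin\gamma,\qquad\max_j\langle Hw_j,e_0\rangle\ge\beta\sin\gamma. \tag{10}$$

Finally, put $e=(\beta e_0+7e_1)/8$, so that $\|e\|\le1$. By (8) and $\delta\le\sigma$,

$$8\langle n_i,e\rangle\ge\beta\langle n_i,e_0\rangle+7\sigma,$$

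$$8\langle w_j,e\rangle\ge\beta\langle Hw_j,e_0\rangle-6\delta+7\sigma\ge\beta\langle Hw_j,e_0\rangle+\sigma.$$

Together with (10), these inequalities give (7). •

**Proof of Theorem 2.** Applying a similarity to $Q$ leaves the constants (3) unchanged and multiplies distances and the functions $g_j$, $\psi_B$ and $\varphi_Q$ by the same factor. It therefore carries $T$ to a set of the same kind for the image of $Q$. So we may assume that $D$ is the identity and that $U=\operatorname{int}P\cap\operatorname{int}Q$ is nonempty.

*Choice of a point and two cells.* Call a facet $i$ of $P$ *$k$-far* from $z$ if $f_i(z)>\varepsilon_k\varphi_P(z)$. Call a facet $j$ of $Q$ $k$-far from $z$ if $g_j(z)>\varepsilon_k\varphi_Q(z)$. We count the facets of $P$ and $Q$ together.

Let $k$ be the largest integer such that at least $k$ facets are $k$-far from some point $x_0\in U$. The value $0$ has this property and no value above $h$ has it, so $0\le k\le h$. Write $\varepsilon=\varepsilon_k$.

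Let $I$ and $J$ be the sets of facets of $P$ and $Q$ that are not $k$-far from $x_0$. At least $k$ facets lie outside $I$ and $J$. The set $I$ is not scattered, since otherwise

$$0<\varphi_P(x_0)\le\psi_I(x_0)\le\varepsilon\varphi_P(x_0),$$

which is impossible because $\varepsilon<1$. Likewise, $J$ is not scattered.

Choose scattered sets $B$ and $B'$ that attain the minima defining $\varphi_P(x_0)$ and $\varphi_Q(x_0)$. Put

$$R=R_P(k,B,I),\qquad R'=R_Q(k,B',J).$$

All the defining inequalities are strict at $x_0$, so $x_0\in\operatorname{int}R\cap\operatorname{int}R'$. For $x\in R$ and $y\in R'$, define

$$r(x,y)=\frac\varepsilon2\min\{\varphi_P(x),\varphi_Q(y)\}.$$

*Three local facts.* Let $x\in R$ and $y\in R'$ satisfy $r=r(x,y)>0$, and let $z$ be within distance $r$ of both $x$ and $y$. We claim the following.

(A) $f_i(z)\ge r$ for all $i\notin I$, and $g_j(z)\ge r$ for all $j\notin J$.

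(B) If $\varphi_P(x)\le\varphi_Q(y)$ and $z\in U$, then $f_i(z)<cr$ for all $i\in I$, and $\operatorname{dist}(z,S)<cr$.

(C) If $\varphi_Q(y)\le\varphi_P(x)$ and $z\in U$, then $g_j(z)<cr$ for all $j\in J$, and $\operatorname{dist}(z,T)<cr$.

For $i\notin I$, the definition of $R$ gives

$$f_i(z)\ge\varepsilon\psi_B(x)-r\ge\frac\varepsilon2\varphi_P(x)\ge r. \tag{11}$$

The same argument applies to $Q$, and (A) follows. Next, $\varphi_P(z)\le\varphi_P(x)+r<2\varphi_P(x)$, so

$$\varepsilon_{k+1}\varphi_P(z)<\frac{c\,\varepsilon}2\varphi_P(x). \tag{12}$$

By (11), (12) and their analogues for $Q$, every facet outside $I$ and $J$ is $(k+1)$-far from $z$. There are at least $k$ such facets. If $z\in U$, the maximality of $k$ shows that no facet in $I$ or $J$ is $(k+1)$-far from $z$.

Under the hypothesis of (B), the right side of (12) equals $cr$. Hence $f_i(z)\le\varepsilon_{k+1}\varphi_P(z)<cr$ for $i\in I$, and

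$$\operatorname{dist}(z,S)\le\varepsilon_{h+1}\varphi_P(z)\le\varepsilon_{k+1}\varphi_P(z)<cr.$$

This proves (B), and (C) is symmetric.

We now distinguish three cases. Write $r_0=r(x_0,x_0)>0$.

*Case 1: $I$ or $J$ is empty.* By (6) or its analogue for $J$, there is $a$ with $\|a\|\le1$ whose inner product with the normal of every facet in $I$ or $J$ is at least $\beta$. Put $z=x_0+r_0a$. By this choice and (A), all the values $f_i(z)$ and $g_j(z)$ are at least $cr_0$. So the open ball with center $z$ and radius $cr_0$ lies in $U$. By (B) or (C), it contains a point of $S$ or of $T$, and (1) holds.

In the remaining cases $I$ and $J$ are nonempty, and Lemma 5 applies.

*Case 2: alternative (a) holds.* Put $z=x_0+r_0e$. The functions indexed by $I$ and $J$ do not decrease from $x_0$ to $z$, and the others are positive at $z$ by (A). Thus $z\in U$. Moreover, $f_i(z)\ge cr_0$ for some $i\in I$ and $g_j(z)\ge cr_0$ for some $j\in J$. This contradicts (B) or (C), so the case does not occur.

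*Case 3: alternative (b) holds.* Suppose that $x\in R$, $y=x+\tau u\in R'$ and $0<\tau\le r(x,y)$. For $i\in I$ and $j\in J$ we have

$$f_i(y)\ge\tau\langle n_i,u\rangle>0,\qquad g_j(x)\ge\tau\langle m_j,-u\rangle>0. \tag{13}$$

Together with (A), applied to $z=y$ and to $z=x$, this gives

$$y\in\operatorname{int}P\quad\text{and}\quad x\in\operatorname{int}Q. \tag{14}$$

By compactness there is a largest $\tau^*$ such that $R$ meets $R'-\tau^*u$. It is positive, because $x_0$ is interior to both cells. By maximality, $R$ and $R'-\tau^*u$ have disjoint interiors. Lemma 2 gives a point $x^*$ in a face $F$ of $R$ such that $y^*=x^*+\tau^*u$ lies in a face $G$ of $R'$, where

$$\dim F+\dim G\le d-1=p+q+1.$$

Hence $\dim F\le p$ or $\dim G\le q$, so $x^*\in S$ or $y^*\in T$. In view of (14), it only remains to prove that $\tau^*\le r(x^*,y^*)$.

Suppose otherwise. For $0\le s\le1$, put

$$x(s)=(1-s)x_0+sx^*\in R,\qquad y(s)=(1-s)x_0+sy^*=x(s)+s\tau^*u\in R'.$$

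The continuous function $s\tau^*-r(x(s),y(s))$ is negative at $0$ and positive at $1$, so it vanishes at some $s\in(0,1)$. For this $s$, write $x=x(s)$, $y=y(s)$ and $r=r(x,y)=s\tau^*>0$.

Since $s<1$, we have $x\in\operatorname{int}P$ and $y\in\operatorname{int}Q$. By (14), both points lie in $U$. By (13) and alternative (b), $f_i(y)\ge cr$ for some $i\in I$ and $g_j(x)\ge cr$ for some $j\in J$. If $\varphi_P(x)\le\varphi_Q(y)$, this contradicts (B) with $z=y$. Otherwise it contradicts (C) with $z=x$. Therefore $\tau^*\le r(x^*,y^*)$, and (1) holds. •

**Proof of Lemma 6.** Put $\alpha=\alpha(P)$, which is less than $\pi$. Choose an integer $l$ with $(\pi+\alpha)/l\le\pi-\alpha$. Circumscribe about a circle a polygon $L$ whose consecutive normals differ once by $\pi-\alpha$ and $l$ times by $(\pi+\alpha)/l$. Then $L$ is convex, one of its angles equals $\alpha$, and the others are at least $\alpha$.

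In a small disk around any $x\in P$, the polygon $P$ coincides with a sector with apex $x$ and angle in $[\alpha,2\pi]$. Such a sector is a finite union of sectors of angle $\alpha$, which may overlap. In each of them place a small similar copy of $L$ with its angle $\alpha$ at $x$. These copies lie in $P$ and cover a neighborhood of $x$ relative to $P$. By compactness, finitely many of these neighborhoods cover $P$. •

**Proof of Corollary 1.** Write each $P_i$ as a union of convex pieces as in Lemma 6. For $i\ne j$, a piece of $P_i$ and a piece of $P_j$ satisfy (2) with $p=q=0$, so they have finite scale-free sentinel sets. As in [2, Lemma 2], let $S_i$ be the union of all the sets assigned in this way to pieces of $P_i$.

If $P_i\cap D(P_j)$ has nonempty interior, then so does one of the finitely many closed sets obtained by intersecting a piece of $P_i$ with a piece of $D(P_j)$. A sentinel of one of these two pieces is then interior to the other piece, and hence to the other polygon.

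For convex polygons, necessity follows from Theorem 1, because $\theta_0=\pi-\alpha$. •

**Proof of Corollary 2.** Sufficiency is contained in Corollary 1. Conversely, let $S$ and $T$ be finite sentinel sets. We adapt the argument of [2, Lemma 3].

Suppose that an exposed point $x$ of $P$ is not in $S$, and choose $y\in\partial Q\setminus T$. Move the bodies so that $x=y=0$ and so that a hyperplane meeting $P$ only at $0$ separates them. Then $P\cap Q=\{0\}$. The small translation used in the first case of Lemma 1 produces an overlap that contains no sentinel, a contradiction.

So $P$ has finitely many exposed points. By Straszewicz's theorem, a convex body is the closed convex hull of its exposed points [8]. Hence $P$ is a polytope, and by symmetry so is $Q$. Theorem 1 with $p=q=0$ now gives $d=2$ and $\alpha(P)+\alpha(Q)\ge\pi$. •

**Proof of Corollary 3.** If $S$ and $T$ are sentinel sets for $P$ and $P$, then so are $S\cup T$ and $S\cup T$. By Theorem 1, $\ell(P)\le p$ therefore holds exactly when $2p\ge d-1$, or when $2p=d-2$ and $\theta_p(P)\le\pi/2$. This gives the stated values.

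An acute dihedral angle implies $\theta_p(P)\ge\theta_{d-2}(P)>\pi/2$ for every $p\le d-2$. Suppose instead that $P$ is simple and has no acute dihedral angle. Any two facets through a vertex then share a face of dimension $d-2$, so their normals have a nonnegative inner product. The same holds for any two vectors in the normal cone of that vertex. Hence $\theta_p(P)\le\theta_0(P)\le\pi/2$. •

## References

[1] T. Berthold, D. Kamp, G. Mexi, S. Pokutta and I. Pólik, Out-of-the-box global optimization for packing problems: new models and improved solutions, preprint, Optimization Online, 2026.

[2] E. G. Birgin, J. M. Martínez, W. F. Mascarenhas and D. P. Ronconi, Method of sentinels for packing objects within arbitrary regions, preprint, May 23, 2005. Published as: Method of sentinels for packing items within arbitrary convex regions, *Journal of the Operational Research Society* 57, pp. 735–746, 2006. Our references to lemmas, sections and figures follow the preprint.

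[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] J. W. Boyse, Interference detection among solids and surfaces, *Communications of the ACM* 22, pp. 3–9, 1979.

[5] N. Chernov, Yu. Stoyan and T. Romanova, Mathematical model and efficient algorithms for object packing problem, *Computational Geometry* 43, pp. 535–553, 2010.

[6] W. F. Mascarenhas and E. G. Birgin, Using sentinels to detect intersections of convex and nonconvex polygons, *Computational & Applied Mathematics* 29, pp. 247–267, 2010.

[7] C. J. Ong and E. G. Gilbert, Growth distances: new measures for object separation and penetration, *IEEE Transactions on Robotics and Automation* 12, pp. 888–903, 1996.

[8] S. Straszewicz, Über exponierte Punkte abgeschlossener Punktmengen, *Fundamenta Mathematicae* 24, pp. 139–143, 1935.
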